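\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,xspace,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\feddane}{\texttt{FedDANE}\xspace}
\newcommand{\fedprox}{\texttt{FedProx}\xspace}
\newcommand{\dane}{\texttt{DANE}\xspace}

\begin{document}

\title{\feddane Revisited: A Short Proof of Sufficient Decrease}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated optimization methods must make progress while hearing from only a few devices in each round. For the Newton-type method \feddane, Li et al.~\cite{feddane} proved a sufficient decrease theorem that allows heterogeneous data, inexact local solvers, and convex or non-convex objectives. We give a shorter proof. It rests on one observation: the plain stochastic gradient step nearly solves every device's subproblem. The convex and non-convex cases then follow together in a few lines, with no added assumptions and with a better constant. An example shows that, for convex objectives and exact solves, the tuned constant is asymptotically sharp as heterogeneity grows. We also correct the extension to device-specific constants, which can fail as originally stated.
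\end{abstract}

\section{Introduction}

In federated learning, a server fits one model to data that stay on many separate devices. The devices hold different data, few of them are available at once, and those that are may solve their local problems only roughly. A convergence analysis has to allow for all three effects.

One method with such an analysis is \feddane, due to Li, Sahu, Zaheer, Sanjabi, Talwalkar, and Smith~\cite{feddane}. It runs the local subproblem of \dane~\cite{dane,aide} with a sampled gradient $g$ in place of the full gradient. Their main result~\cite[Theorems~3 and~5]{feddane} says that a round started at $w$ lowers the objective $f$ by at least $\rho\|\nabla f(w)\|^2$ in expectation, for an explicit $\rho$.

The original proof is elementary but indirect. It substitutes the implicit equation for the local minimizer into the smoothness bound and splits two products by Young's inequality. It then passes from the second moment of $g$ to its variance, and back again. The calculation is carried out separately for each case.

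In this work, we instead evaluate the gradient of the subproblem at the explicit point $z=w-g/\mu$, where $\mu$ is the proximal weight. There the proximal term cancels $g$, so strong convexity places every local solution in one ball around $z$. The server's average lies in the same ball, and the usual descent estimate for stochastic gradient descent (SGD) finishes the proof. The substitution, both uses of Young's inequality, and both variance steps disappear. The complete argument is Appendix~\ref{app:main}. It uses two textbook inequalities and no result of~\cite{feddane}.

\section{Related Work}

{\bf \dane and Its Inexact Variants.} Shamir et al.~\cite{dane} introduced \dane and observed that it turns into gradient descent in a limit of large proximal weight. Our comparison with $z$ is a quantitative form of that remark. Reddi et al.~\cite{aide} allowed inexact local solves, and Jiang et al.~\cite{jiang} obtained sharper rates under Hessian similarity. Their non-convex theorems for \dane use the full gradient and keep a single local model instead of the average, so they do not contain the theorem considered here. We know of no proof of that theorem other than the one in~\cite{feddane}. From that proof we retain the smoothness bound, the bound on the length of the local step, and the second-moment bound on $g$.

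\vspace{.5em}

{\bf Proximal Steps as Perturbed Gradient Steps.} The closeness of implicit and explicit gradient steps is classical, as is the analysis of gradient methods with errors~\cite{bt,as}. In the federated setting, the closest analysis is that of \fedprox~\cite{fedprox}, which supplies the dissimilarity measure used below. Its decrease constant already has terms of the same shape as ours, together with further terms caused by device sampling. Li and Richt\'arik~\cite{lr} treat an inexact, extrapolated \fedprox as biased SGD on Moreau envelopes. The perturbation viewpoint is therefore not ours. What we add is its application to \feddane through a single test point shared by all devices.

\section{Methods}

We first fix the objective (Section~\ref{sec:setup}), then recall the algorithm and two standard facts (Section~\ref{sec:prelim}), and finally introduce the test point (Section~\ref{sec:point}).

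\subsection{Problem Setup}\label{sec:setup}

Device $k\in\{1,\dots,N\}$ holds a differentiable function $F_k:\mathbb{R}^d\to\mathbb{R}$ and a weight $p_k\ge0$, with $\sum_kp_k=1$. The objective is
\[
f=\sum_{k=1}^Np_kF_k .
\]
A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz in the Euclidean norm. If every $F_k$ is $L$-smooth, so is $f$.

\subsection{Preliminaries: \feddane and Two Inequalities}\label{sec:prelim}

Fix $\mu>0$. Round $t$ of \feddane starts from $w=w^{t-1}$ and has three steps.
\begin{enumerate}
\item The server samples $K$ devices $S_t$ and forms
\[
g=\frac1K\sum_{k\in S_t}\nabla F_k(w).
\]
\item Each device $k$ in a second sample $S_t'$ returns an approximate minimizer $w_k^t$ of
\begin{align*}
P_k(x)=F_k(x)&+\langle g-\nabla F_k(w),x-w\rangle\\
&+\tfrac{\mu}{2}\|x-w\|^2 .
\end{align*}
\item The new iterate $w^t$ is the average of the returned points.
\end{enumerate}
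As in the proofs of~\cite{feddane}, the first sample is unbiased: device $k$ occurs in $S_t$ on average $Kp_k$ times. Sampling may be with or without replacement. Except in Theorem~\ref{th:device}, the nonempty sample $S_t'$ is arbitrary and may depend on $S_t$. In statements about one round, $\E$ is conditional on the earlier rounds.

We use two textbook facts~\cite[Chapters~1--2]{nesterov}. First, if $f$ is $L$-smooth, integrating its gradient along a segment gives
\begin{equation}\label{eq:smooth}
f(x)\le f(w)+\langle\nabla f(w),x-w\rangle+\tfrac L2\|x-w\|^2 .
\end{equation}
Second, a differentiable $m$-strongly convex function $P$, with $m>0$, has a unique minimizer $u$, and
\begin{equation}\label{eq:residual}
\|u-x\|\le\|\nabla P(x)\|/m\qquad\text{for every }x.
\end{equation}
This holds because $m\|x-u\|^2\le\langle\nabla P(x)-\nabla P(u),x-u\rangle$ and $\nabla P(u)=0$.

\subsection{Proposed Approach: Testing the SGD Point}\label{sec:point}

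Inequality~\eqref{eq:residual} locates a minimizer from the gradient at any point we choose. We choose the current iterate $w$ and the SGD point $z=w-g/\mu$. Since
\[
\nabla P_k(x)=\nabla F_k(x)-\nabla F_k(w)+g+\mu(x-w),
\]
the first two terms cancel at $w$ and the last two cancel at $z$:
\begin{equation}\label{eq:test}
\nabla P_k(w)=g,\qquad \nabla P_k(z)=\nabla F_k(z)-\nabla F_k(w).
\end{equation}
Neither point depends on $k$, so distance bounds from these points survive the server's averaging.

\section{Analysis}

We state the results in the order and numbering of~\cite{feddane}, using the same two definitions. We write $\rho$ for the constants of that paper and $\rho_*$ for ours.

\begin{definition}[$\gamma$-inexact Solution]\label{def:inexact}
Let $u_k$ be the minimizer of $P_k$ and let $0\le\gamma<1$. The returned point $w_k^t$ is \emph{$\gamma$-inexact} if $\|w_k^t-u_k\|\le\gamma\|u_k-w^{t-1}\|$.
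\end{definition}

\begin{definition}[$B$-local Dissimilarity]\label{def:B}
The devices are \emph{$B$-dissimilar} at $w$ if $\sum_kp_k\|\nabla F_k(w)\|^2\le B^2\|\nabla f(w)\|^2$.
\end{definition}

We take $B\ge1$. Jensen's inequality forces this unless $\nabla f(w)=0$, in which case the value of $B$ is immaterial.

\subsection{Convex Case}

\begin{theorem}[Sufficient Decrease]\label{th:convex}
Let every $F_k$ be convex and $L$-smooth. If the devices are $B$-dissimilar at $w^{t-1}$ and return $\gamma$-inexact points, then
\begin{equation}\label{eq:decrease}
\E f(w^t)\le f(w^{t-1})-\rho_*\|\nabla f(w^{t-1})\|^2,
\end{equation}
where
\[
\rho_*=\frac{1-\gamma B}{\mu}-\frac{LB}{\mu^2}-\frac{L(1+\gamma)^2B^2}{2\mu^2}.
\]
Moreover, $\rho_*$ is at least the constant of~\cite[Theorem~3]{feddane},
\begin{align*}
\rho={}&\frac{2-3\gamma}{2\mu}-\frac{2L(1+\gamma)^2+3L}{2\mu^2}\\
&-(B^2-1)\Big(\frac{L(1+\gamma)^2+L}{\mu^2}+\frac\gamma\mu\Big).
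\end{align*}
\end{theorem}

This is the case $\lambda=0$ of Theorem~\ref{th:nonconvex} below. For $\gamma=0$ the constant is $\rho_*=1/\mu-LB(B+2)/(2\mu^2)$, and substitution gives the following.

\begin{corollary}[Convergence: Convex Case]\label{cor:convex}
In Theorem~\ref{th:convex}, let $\gamma=0$ and $L>0$. The choice $\mu=5LB^2$ of~\cite{feddane} gives
\[
\rho_*=\frac{9/2-1/B}{25LB^2}>\frac{3}{25LB^2}
\]
for every $B\ge1$. The choice $\mu=LB(B+2)$ gives
\[
\rho_*=\frac1{2LB(B+2)}.
\]
\end{corollary}

\subsection{Non-convex Case}

The next statement is the main theorem. Its curvature hypothesis follows from the condition $\lambda I+\nabla^2F_k\succ0$ used in~\cite{feddane}, and does not require second derivatives.

\begin{theorem}[Sufficient Decrease]\label{th:nonconvex}
Let every $F_k$ be $L$-smooth, with $F_k+\frac\lambda2\|\cdot\|^2$ convex and $m=\mu-\lambda>0$. Put
\[
a=\frac{1+\gamma}{m},\qquad b=\frac{\gamma+L/\mu}{m}.
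\]
If the devices are $B$-dissimilar at $w^{t-1}$ and return $\gamma$-inexact points, then \eqref{eq:decrease} holds with
\[
\rho_*=\frac1\mu-bB-\frac L2a^2B^2 .
\]
Moreover, $\rho_*$ is at least the constant of~\cite[Theorem~5]{feddane},
\begin{align*}
\rho={}&\frac1\mu-\frac{3\gamma}{2m}-\frac{L(1+\gamma)^2}{m^2}-\frac{3L}{2\mu m}\\
&-(B^2-1)\Big(\frac{L(1+\gamma)^2}{m^2}+\frac{L}{\mu m}+\frac\gamma m\Big).
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The three terms of $\rho_*$ are the gain from the SGD step, the cost of missing the SGD point, and the cost of curvature. Summing over rounds gives the convergence rate (Appendix~\ref{app:rate}).

\begin{theorem}[Convergence: Non-convex Case]\label{th:rate}
Suppose the hypotheses of Theorem~\ref{th:nonconvex} hold in every round with the same constants, and $\rho_*>0$. Let $\Delta=f(w^0)-\inf f<\infty$ and $\epsilon>0$. Then every positive integer $T\ge\Delta/(\rho_*\epsilon)$ satisfies
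\[
\frac1T\sum_{t=1}^T\E\|\nabla f(w^t)\|^2\le\epsilon .
\]
In particular, $T\ge\Delta/(\rho\epsilon)$ suffices whenever $\rho>0$.
\end{theorem}

\subsection{Device-specific Constants}

The argument also applies when the constants vary across devices, provided the smoothness of $f$ is kept distinct from that of $F_k$.

\begin{theorem}[Convergence with Device-specific Constants]\label{th:device}
Let each $F_k$ be convex and $L_k$-smooth, let $f$ be $L$-smooth, and let the devices be $B$-dissimilar at $w^{t-1}$. Suppose device $k$ uses the weight $\mu_k>0$ and returns a $\gamma_k$-inexact point. Put
\[
a_k=\frac{1+\gamma_k}{\mu_k},\qquad b_k=\frac{\gamma_k+L_k/\mu_k}{\mu_k}.
\]
If $S_t'$ is drawn independently of $S_t$, then \eqref{eq:decrease} holds conditionally on $S_t'$, with
\[
\rho_*=\frac1{|S_t'|}\sum_{k\in S_t'}\Big(\frac1{\mu_k}-b_kB-\frac L2a_k^2B^2\Big).
\]
\end{theorem}

Appendix~\ref{app:device} gives the proof. In this notation, the constant printed in~\cite[Theorem~7]{feddane} is the average over the selected devices of
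\begin{equation}\label{eq:printed}
\frac1{\mu_k}-\Big(B^2+\frac12\Big)b_k-\big(L_k+(B^2-1)L\big)a_k^2 .
\end{equation}
That statement does not define $L$; we read it as the smoothness constant of $f$. Comparing terms shows that Theorem~\ref{th:device} implies the printed bound whenever the selected devices have $L_k\ge(1-B^2/2)L$, and hence always when $B^2\ge2$. Some restriction is necessary, as the second example below shows.

\section{Examples}

\subsection{Sharpness of the Constant}

Take $L>0$, $K=1$, $\gamma=0$, $w=0$, and two equally weighted devices on $\mathbb{R}$ with
\[
F_\pm(x)=\tfrac L2x^2+\big(1\pm\sqrt{B^2-1}\big)x .
\]
Then $f(x)=\frac L2x^2+x$, $\E g=f'(0)=1$, and $\E g^2=B^2$. Either device returns $-g/(\mu+L)$, so
\[
f(0)-\E f(w^t)=\frac1{\mu+L}-\frac{LB^2}{2(\mu+L)^2}\le\frac1{2LB^2}
\]
for every $\mu$. Among bounds valid for all $K$, the second constant in Corollary~\ref{cor:convex} is therefore optimal up to the factor $1+2/B$. By comparison, the maximum of $\rho$ over $\mu$ in this setting is $1/(L(8B^2+2))$, which is about four times smaller for large $B$.

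\subsection{Failure of the Printed Device-specific Bound}

Take two equally weighted devices with $F_1(x)=x$ and $F_2(x)=x+x^2$, so that $f(x)=x+x^2/2$, $L_1=0$, and $L_2=2$. Let both participate and solve exactly from $w=0$, with $\mu_1=1/4$ and $\mu_2=6$. Here $g=1$ and $B=1$. The average of~\eqref{eq:printed} is $\frac12(4+\frac1{36})>0$, whatever $L$ denotes, so the printed bound predicts a decrease. However, the devices return $-4$ and $-1/8$, which gives $w^t=-33/16$ and
\[
f(w^t)=\tfrac{33}{512}>0=f(0).
\]
The original proof of this extension applies~\eqref{eq:smooth} to $f$ with the constant $L_k$. The theorems with uniform constants are not affected.

\subsection{Discussions}

Two features of the proof are worth noting. First, the original proofs of Theorems~\ref{th:convex} and~\ref{th:nonconvex} treat $w^t$ as the solution of a single device's subproblem and leave the averaging implicit. Bounds on function values do not pass to averages when $f$ is non-convex. Bounds on distances do, so our proof covers this step at no cost.

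Second, sampling enters only through the first two moments of $g$. For $K$ independent draws,
\[
\E\|g\|^2\le\Big(1+\frac{B^2-1}{K}\Big)\|\nabla f(w)\|^2,
\]
so $B$ may then be replaced by $\sqrt{1+(B^2-1)/K}$ in $\rho_*$.

The guarantee holds because \feddane stays close to minibatch SGD when $\mu$ is large and $\gamma$ is small. It says nothing about small $\mu$, and it shows no benefit from local curvature. This is consistent with the weak empirical performance reported in~\cite{feddane}.

\onecolumn
\appendices

\section{Proof for Theorems~\ref{th:convex} and~\ref{th:nonconvex}}\label{app:main}

\begin{proof}
Write $w=w^{t-1}$, $G=\nabla f(w)$, and $z=w-g/\mu$. Each $P_k$ is $m$-strongly convex, so \eqref{eq:residual} at the two test points~\eqref{eq:test} gives
\[
\|u_k-w\|\le\frac{\|g\|}{m},\qquad
\|u_k-z\|\le\frac{L\|z-w\|}{m}=\frac{L\|g\|}{\mu m}.
\]
By the first bound, $w_k^t$ is within $\gamma\|g\|/m$ of $u_k$. It is therefore within $a\|g\|$ of $w$ and within $b\|g\|$ of $z$. Balls are convex, so the same is true of the average $w^t$. Hence \eqref{eq:smooth}, with $w^t-w=-g/\mu+(w^t-z)$, gives
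\begin{equation}\label{eq:path}
f(w^t)\le f(w)-\frac1\mu\langle G,g\rangle+b\|G\|\,\|g\|+\frac L2a^2\|g\|^2 .
\end{equation}
Unbiased sampling, Jensen's inequality, and Definition~\ref{def:B} give
\begin{equation}\label{eq:moments}
\E g=G,\qquad
(\E\|g\|)^2\le\E\|g\|^2\le\sum_kp_k\|\nabla F_k(w)\|^2\le B^2\|G\|^2 .
\end{equation}
Taking expectations in~\eqref{eq:path} now proves~\eqref{eq:decrease}. Finally, collecting terms gives $\rho=1/\mu-(B^2+\frac12)b-La^2B^2$, which is at most $\rho_*$ term by term. Theorem~\ref{th:convex} is the case $\lambda=0$.
\end{proof}

\section{Proof for Theorem~\ref{th:rate}}\label{app:rate}

\begin{proof}
Take total expectations in~\eqref{eq:decrease} and sum over rounds $1,\dots,T+1$:
\[
\rho_*\sum_{t=0}^{T}\E\|\nabla f(w^t)\|^2\le f(w^0)-\E f(w^{T+1})\le\Delta .
\]
Drop the term $t=0$ and divide by $\rho_*T$.
\end{proof}

\section{Proof for Theorem~\ref{th:device}}\label{app:device}

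\begin{proof}
Keep the notation $w$ and $G$, and put $z_k=w-g/\mu_k$. The distance bounds of Appendix~\ref{app:main}, applied to device $k$ alone with $m=\mu_k$, give $\|w_k^t-w\|\le a_k\|g\|$ and $\|w_k^t-z_k\|\le b_k\|g\|$. Since $f$ is convex and $L$-smooth,
\[
f(w^t)\le\frac1{|S_t'|}\sum_{k\in S_t'}f(w_k^t)
\le f(w)+\frac1{|S_t'|}\sum_{k\in S_t'}\Big(-\frac1{\mu_k}\langle G,g\rangle+b_k\|G\|\,\|g\|+\frac L2a_k^2\|g\|^2\Big).
\]
By independence, \eqref{eq:moments} still holds conditionally on $S_t'$. Taking that conditional expectation proves the claim.
\end{proof}

\end{document}
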